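# A Short Proof of Exactness for a Differentiable Penalty Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Vinante and Pintos on a penalty function with two parameters, $\epsilon$ and $\alpha$, for twice continuously differentiable inequality constrained problems. The theorem states that, in a compact set whose feasible points are regular, every stationary point of the penalty function is a Kuhn–Tucker point when $\alpha$ and $\epsilon/\alpha$ are small. Our proof rests on one scalar identity. It also covers any bounded range of $\alpha$, for small $\epsilon/\alpha$, at points where two positivity conditions hold. Examples show why the parameters must be restricted.

**Key Words.** Nonlinear programming, inequality constraints, differentiable exact penalty functions, augmented Lagrangians, Kuhn–Tucker points.

## 1. Introduction

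A differentiable exact penalty function replaces a constrained problem by a single smooth unconstrained one. For equality constraints $g(x)=0$, with Lagrangian $L$, Di Pillo and Grippo (Ref. 1) introduced the functions

$$L(x,\lambda)+(1/\epsilon)\|g(x)\|^2+\|M(x)\nabla_xL(x,\lambda)\|^2,$$

which were studied further by Bertsekas (Refs. 2–3). Two choices of the weight $M$ have been carried over to inequalities:

(i) $M$ is built from the constraint gradients. This choice was extended in Ref. 4 and underlies the later functions of Refs. 5–7.

(ii) $M=\sqrt\alpha\,I$. This gives the function $V$ considered here, for which Vinante and Pintos (Ref. 8, Theorem 3.2) obtained the result stated in the abstract.

The proof in Ref. 8 uses three lemmas. It extracts a convergent sequence of stationary points and compares orders of infinitesimals in three cases. It refers to a technical report for the definiteness of a matrix and for the end of the case analysis.

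A shorter route is to adapt Bertsekas's argument for equality constraints (Ref. 3, Section 4.3), which is the closest antecedent of ours. That argument eliminates $\nabla_xL$ by inverting $I+2\alpha\nabla^2_{xx}L$, and then shows that the resulting matrix is nonsingular. It assumes full rank of the constraint gradients throughout the compact set. To apply it to $V$, one must lift the stationary points to a problem with squared slack variables, verify the rank condition near the lifted feasible set, and prove separately that the stationary points lie in that neighborhood.

Our proof needs no lifting, inverse matrix, localization, sequence, or division into cases. We take the scalar product of the equation $\nabla_\lambda V=0$ with the constraint residual, and keep each factor $1+4\alpha\lambda_j$ whole as a positive weight. This gives identity (10), a scalar counterpart of Bertsekas's elimination, which controls feasibility and rank at once.

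Regularity enters only through Lemma 3.1. That lemma adapts a device from the theory of multiplier estimates: the Gram matrix of the constraint gradients is augmented by a diagonal term for the inactive constraints (Glad and Polak, Ref. 9) and by a measure of infeasibility (Lucidi, Ref. 10; see also Ref. 6, Lemma 4.2). The proofs in Sections 2 and 3 rely on no result from these references.

## 2. The Penalty Function

Let $f:R^n\to R$ and $g:R^n\to R^m$ be twice continuously differentiable, and consider

$$\text{(P)}\qquad \min f(x),\qquad\text{subject to } g(x)\le0.$$

Put $L=f+\lambda^Tg$ and $\Lambda=\operatorname{diag}[\lambda_1,\dots,\lambda_m]$. A pair $(x,\lambda)$ is a *Kuhn–Tucker (K–T) point* if

$$\nabla_xL=0,\qquad g\le0,\qquad \Lambda g=0,\qquad\lambda\ge0.$$

A feasible point is *regular* if the gradients of its active constraints are linearly independent. Vector norms are Euclidean, and matrix norms are the induced ones. For $\epsilon,\alpha>0$, we write

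$$r=\nabla_xL,\qquad A=\nabla g=[\nabla g_1,\dots,\nabla g_m],\qquad B=I+2\alpha\nabla^2_{xx}L,\qquad b_j=1+4\alpha\lambda_j.$$

The function $V(x,\lambda,\epsilon,\alpha)$ is the minimum, over the squared slacks $s_j\ge0$, of

$$L+\lambda^Ts+(1/\epsilon)\|g+s\|^2+\alpha\Big[\|r\|^2+4\sum_j\lambda_j^2s_j\Big].\tag{1}$$

This is a separable convex quadratic in $s$. It is minimized at $s=d$, where

$$d_j=\max[0,\,-g_j-(\epsilon/2)b_j\lambda_j],\tag{2}$$

and its minimum value is

$$V=L+\alpha\|r\|^2+(1/\epsilon)\big(\|g\|^2-\|d\|^2\big).\tag{3}$$

Since $t\mapsto\max[0,t]^2$ is continuously differentiable, so is $V$. In terms of the *residual* $u=g+d$, its gradients are

$$\nabla_xV=Br+(2/\epsilon)Au,\tag{4}$$

$$\nabla_\lambda V=u+2\alpha A^Tr+8\alpha\Lambda d.\tag{5}$$

The closed form displayed in Eq. (4) of Ref. 8 appears to be misprinted. The definition by minimization and the gradient formulas given there agree with ours.

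Finally, (2) gives

$$u_j=\max[g_j,\,-(\epsilon/2)b_j\lambda_j],\tag{6}$$

$$u_j=-(\epsilon/2)b_j\lambda_j\qquad\text{whenever } d_j\ne0.\tag{7}$$

## 3. K–T Points and Stationary Points of $V$

One implication holds for all values of the parameters.

**Theorem 3.1.** For all $\epsilon,\alpha>0$, every K–T point of (P) is a stationary point of $V$.

**Proof.** At a K–T point, both entries of the maximum in (6) are nonpositive and one of them is zero. Hence $u=0$ and $\Lambda d=-\Lambda g=0$. Since also $r=0$, both (4) and (5) vanish. □

For the converse, we first express regularity by a single constant.

**Lemma 3.1.** Let $X\subset R^n$ be nonempty and compact, and let every feasible point of $X$ be regular. Then the function

$$\Phi(x,s,v)=\|\nabla g(x)v\|^2+4\sum_js_jv_j^2+\|g(x)+s\|^2$$

has a positive minimum $c$ over $x\in X$, $s\ge0$, $\|v\|=1$.

**Proof.** The minimum is attained, because $\Phi$ is continuous and tends to infinity with $\|s\|$, uniformly in $x$ and $v$. Suppose that $\Phi(x,s,v)=0$. By the last term, $g(x)=-s\le0$. By the middle term, $v_j=0$ for every inactive constraint. The equation $\nabla g(x)v=0$ then contradicts regularity. □

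**Theorem 3.2.** Let $X\times T\subset R^n\times R^m$ be nonempty and compact, and let every feasible point of $X$ be regular. For each $a>0$, there is $\theta>0$ with the following property. If $0<\alpha\le a$ and $0<\epsilon\le\theta\alpha$, then every stationary point of $V$ in $X\times T$ at which

$$I+2\alpha\nabla^2_{xx}L\ \text{ is positive definite}\qquad\text{and}\qquad 1+4\alpha\lambda_j>0\ \text{ for all } j\tag{8}$$

satisfies $g+d=0$ and is a K–T point of (P).

**Proof.** Put

$$E=r^TBr+4\sum_jb_j\lambda_j^2d_j.$$

The quantities $\|B\|$, $b_j$, and $E$ are continuous in $(x,\lambda,\epsilon,\alpha)$ on the compact set $X\times T\times[0,a]^2$. Let $K>0$ be a common upper bound for them, and choose $\theta\in(0,1]$ so that

$$K\theta(1/4+a^2)<c.\tag{9}$$

Consider a stationary point as in the statement. By (4), $Au=-(\epsilon/2)Br$. Taking the scalar product of (5) with $u$ and using (7), we obtain

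$$\|u\|^2=-2\alpha r^TAu-8\alpha\sum_j\lambda_jd_ju_j=\epsilon\alpha E.\tag{10}$$

By (8), the numbers $b_j$ and the eigenvalues of the symmetric matrix $B$ lie in $(0,K]$. The same two substitutions therefore give

$$\|Au\|^2+4\sum_jd_ju_j^2=\frac{\epsilon^2}{4}\Big[r^TB^2r+4\sum_jb_j^2\lambda_j^2d_j\Big]\le\frac{K\epsilon^2}{4}E=\frac{K\epsilon}{4\alpha}\|u\|^2.\tag{11}$$

If $u\ne0$, then (11) bounds the first two terms of $\Phi(x,d,u/\|u\|)$, and (10) bounds the third. Thus

$$c\le\Phi(x,d,u/\|u\|)\le\frac{K\epsilon}{4\alpha}+K\epsilon\alpha\le K\theta(1/4+a^2),\tag{12}$$

contrary to (9). Hence $u=0$, that is, $g=-d\le0$.

Now (4) gives $r=0$, and then (5) gives $\Lambda g=-\Lambda d=0$. Finally, (6) gives $b_j\lambda_j\ge0$, so $\lambda\ge0$. □

Lemma 3.3 and Theorem 3.2 of Ref. 8 follow at once.

**Corollary 3.1.** Let $X\times T$ be as in Theorem 3.2. Let $\alpha(\epsilon)>0$ be an infinitesimal of lower order than $\epsilon$, so that $\alpha\to0$ and $\epsilon/\alpha\to0$ as $\epsilon\to0$. Then there is $\bar\epsilon>0$ such that, for $\epsilon\in(0,\bar\epsilon]$, every stationary point of $V$ in $X\times T$ satisfies $g+d=0$ and is a K–T point of (P).

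**Proof.** By compactness, there is $a>0$ such that (8) holds throughout $X\times T$ for all $\alpha\in(0,a]$. For small $\epsilon$, we have $\alpha\le a$ and $\epsilon\le\theta\alpha$. □

Both conditions in (8) come from Ref. 8. The first is hypothesis (i) of its Lemma 3.3, and the second is imposed on $\alpha$ just before its Eq. (25). They hold automatically when $\alpha\to0$. Theorem 3.2 also covers the choice of parameters in which $\alpha$ is fixed first, subject to (8), and only $\epsilon$ tends to zero. If $\epsilon/\alpha\to0$ were read as allowing an arbitrary $\alpha$ with $B$ positive definite, the assertion would be false, as Examples 5.1 and 5.2 show.

The proof also gives a rule for the ratio of the parameters. In (11), $K$ serves only to bound $\|B\|$ and the $b_j$, which are $1+O(\alpha)$ uniformly on $X\times T$. A stationary point with $u\ne0$ therefore forces, for small $\epsilon$ and $\alpha$,

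$$c\le(1+O(\alpha))\,\epsilon/(4\alpha)+K\epsilon\alpha.$$

Consequently, the condition $\epsilon/\alpha\to0$ in Corollary 3.1 can be weakened to

$$\limsup_{\epsilon\to0}\ \epsilon/\alpha<4c,\tag{13}$$

where $c$ depends only on $g$ and $X$. Example 5.3 shows that the factor 4 cannot be increased.

## 4. Local Optimality

In Ref. 8 (Theorem 4.2), the main theorem is used to pass from minima of $V$ to minima of (P). That step also has a short proof. Recall that *strict complementarity* means $\lambda_j>0$ for every active constraint.

**Theorem 4.1.** Let $f$ and $g$ be three times continuously differentiable, and let $(x^*,\lambda^*)$ be a stationary point to which Theorem 3.2 applies. Suppose that strict complementarity holds and that $\nabla^2V(x^*,\lambda^*)$ is positive definite. Then $H=\nabla^2_{xx}L(x^*,\lambda^*)$ is positive definite on

$$Z=\{z:\nabla g_j(x^*)^Tz=0\text{ for all active } j\},$$

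and $x^*$ is a strict local minimum of (P).

**Proof.** By strict complementarity, $g_j+(\epsilon/2)b_j\lambda_j$ is positive near $(x^*,\lambda^*)$ for active $j$ and negative for inactive $j$. In particular, $V$ is twice continuously differentiable there.

If $Z\ne\{0\}$, let $z$ minimize $z^THz$ over the unit vectors of $Z$, with minimum value $\mu$. Then $Hz-\mu z$ is orthogonal to $Z$. Hence $Hz+A\eta=\mu z$ for some $\eta$ whose inactive components vanish.

Consider the line $(x^*+tz,\lambda^*+t\eta)$ for small $t$. On it, $d_j=-g_j$ for inactive $j$, while $d_j=0$ and $g_j=O(t^2)$ for active $j$. Moreover,

$$r=t\mu z+o(t),\qquad L=f(x^*)+\mu t^2/2+o(t^2).$$

Substitution in (3) yields

$$V=f(x^*)+\mu(1+2\alpha\mu)t^2/2+o(t^2),$$

so $\mu(1+2\alpha\mu)>0$. By (8), $1+2\alpha\mu=z^TBz>0$, and therefore $\mu>0$.

The last assertion is the classical second-order sufficiency theorem (Ref. 11): a K–T point with strict complementarity at which $H$ is positive definite on $Z$ gives a strict local minimum. □

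## 5. Examples

In each example, $n=m=1$, every feasible point is regular, and $B=1$ on $X\times T$. At the indicated point, $d=0$, and stationarity follows by substitution in (4) and (5).

**Example 5.1** (The condition $1+4\alpha\lambda_j>0$). Take $f(x)=g(x)=x$, $X=T=[-1,1]$, and $\alpha\ge1/4$. The point $(0,-1)$ is stationary for every $\epsilon>0$. Its multiplier is negative, so it is not a K–T point.

**Example 5.2** (The upper bound on $\alpha$). Take $f(x)=x$, $g(x)=1-x^2$, $X=[-2,2]$, and $T=\{0\}$. For $0<t<1$, put

$$\epsilon=4t(1-t^2),\qquad\alpha=(1-t^2)/(4t).$$

The point $(t,0)$ is stationary and satisfies (8), but it is infeasible. As $t\to0$, both $\epsilon$ and $\epsilon/\alpha=16t^2$ tend to zero.

**Example 5.3** (The ratio $\epsilon/\alpha$). Take $f(x)=0$, $g(x)=x$, and $X=T=[-1,1]$, so that $c=1$. For $\epsilon=4\alpha$ and $0<\alpha\le1/2$, the point $(-2\alpha,1)$ lies in $X\times T$ and is stationary. It is not a K–T point, since $r=1$. Thus equality cannot be allowed in (13).
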